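# FACTORIZATION OF NONEXPANSIVE MAPPINGS INTO RESOLVENTS OF MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for common solutions of monotone inclusion, variational inequality and fixed point problems iterate a product of two or three resolvents. We ask which mappings of a real Hilbert space $H$ are such products. We prove that a bounded linear operator $S$ is a product of two resolvents if and only if $2\|Sx\|^2\le\|x\|\|Sx\|+\langle x,Sx\rangle$ for all $x$. For $m\ge3$, every $\alpha$-averaged mapping on $H$, linear or not, is the restriction of a product of $m$ resolvents on $H\oplus H$ if and only if $\alpha\le(1+\cos^m(\pi/m))/2$. For three resolvents this bound is $9/16$, and we show that the position of the set-valued operator matters. Two planar examples show that the known necessary condition on pairs of points is not sufficient for nonlinear mappings with two resolvents, nor for linear ones with three.

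*2020 Mathematics Subject Classification.* 47H05, 47H09, 47A68, 47J25.

*Key words and phrases.* Maximal monotone operator, resolvent, averaged mapping, continuous pseudocontractive mapping, factorization, scaled relative graph.

## 1. Introduction

Let $H\ne\{0\}$ be a real Hilbert space and let $C\subset H$ be nonempty, closed and convex. Let $A:C\to H$ be continuous and monotone, let $T:C\to C$ be continuous and pseudocontractive, and let $B$ be maximal monotone with $dom(B)\subset C$. To find a point of
$$\Omega=Fix(T)\cap VI(C,A)\cap B^{-1}0,$$
Jung [8] introduced the algorithm
$$x_{n+1}=\beta_nx_n+(1-\beta_n)T_{r_n}\big(\alpha_n\gamma Vx_n+(I-\alpha_n\mu G)J^B_{\lambda_n}A_{\nu_n}x_n\big)\tag{1.1}$$
and an implicit counterpart. Here $A_\nu$, $J^B_\lambda$ and $T_r$ are the resolvents associated with the three problems, and the terms in $V$ and $G$ select the limit. Apart from these terms, (1.1) iterates the product $T_rJ^B_\lambda A_\nu$, or $J^B_\lambda A_\nu$ when $T$ is absent. This raises the following question.

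*Which mappings can be written as such a product?*

For one factor the answer is classical: the resolvents are the everywhere defined firmly nonexpansive mappings (see [3]). For several factors, necessary conditions are known. A product of $m$ resolvents is $\frac m{m+1}$-averaged (Ogura and Yamada [9], Combettes and Yamada [5]), and Huang, Ryu and Yin [7] proved that the constant for two averaged factors is tight. In 2022, Ryu, Hannah and Yin [12] showed that the scaled relative graph of the class of products of two resolvents is a cardioid. For $m\ge2$ factors, the corresponding condition is
$$\|Sx-Sy\|\le\|x-y\|\cos^m(\theta/m)\quad\text{whenever }Sx\ne Sy,\tag{$C_m$}$$
where $\theta\in[0,\pi]$ is the angle between $x-y$ and $Sx-Sy$. These results do not produce factors for a given mapping.

Factorizations have been constructed for other classes of linear operators. Ballantine and Johnson [2] treated products of matrices with positive definite Hermitian part, a problem that is invariant under positive scaling. Oikhberg [10] treated products of orthogonal projections.

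In this paper, we prove converses to the necessary conditions above, which to our knowledge are new. First, we show that $(C_2)$ characterizes the bounded linear products of two resolvents. Second, we show that every averaged mapping becomes a finite product of resolvents once the space is doubled, and we find the exact number of factors needed for the class of $\alpha$-averaged mappings. We then apply this to the operators in (1.1). Finally, we show that the first result extends neither to nonlinear mappings nor to three factors.

## 2. Preliminaries and lemmas

When two arguments are fixed, $\Delta$ denotes the corresponding difference. For example, $\Delta x=x-y$ and $\Delta F=Fx-Fy$.

A mapping $F$ is *firmly nonexpansive* if $\|\Delta F\|^2\le\langle\Delta F,\Delta x\rangle$. A *resolvent* is a mapping $J^B_\lambda=(I+\lambda B)^{-1}$ with $B$ maximal monotone and $\lambda>0$. For $\alpha\in(0,1)$, a mapping $S$ is *$\alpha$-averaged* if $S=(1-\alpha)I+\alpha N$ with $N$ nonexpansive. A mapping $T$ is *pseudocontractive* if $I-T$ is monotone.

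The projection $P_L$ onto a closed convex set $L$ is the resolvent of its normal cone operator $N_L$. We write $VI(C,A)$ for the set of $u\in C$ such that $\langle v-u,Au\rangle\ge0$ for all $v\in C$.

**Lemma 2.1** ([3]). *For mappings from $H$ into $H$, the following hold.*

1. *$F$ is a resolvent $\iff$ $F$ is firmly nonexpansive $\iff$ $I-F$ is firmly nonexpansive $\iff$ $2F-I$ is nonexpansive.*
2. *$S$ is $\alpha$-averaged if and only if $(I-S)/(2\alpha)$ is firmly nonexpansive.*
3. *A continuous monotone mapping is maximal monotone. It is bijective if it is strongly monotone.*
4. *(Baillon–Haddad) A nonexpansive gradient of a convex function is firmly nonexpansive.*

**Lemma 2.2** ([13]). *Let $A$ and $T$ be as in Section 1 and let $\nu,r>0$. For $x\in H$, there are unique points $w=A_\nu x$ and $z=T_rx$ in $C$ such that*
$$\langle v-w,\,w+\nu Aw-x\rangle\ge0,\qquad\langle v-z,\,(1+r)z-rTz-x\rangle\ge0,\qquad\forall v\in C.$$
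*The mappings $A_\nu$ and $T_r$ are firmly nonexpansive on $H$.*

If $x\in C$, we may take $v=(x+rTz)/(1+r)$ in the second inequality. This gives $x=(1+r)z-rTz$, so **$T_r$ is injective on $C$**. If $C=H$, then $A_\nu=(I+\nu A)^{-1}$ and $T_r=(I+r(I-T))^{-1}$.

The next lemma gives the bound of [12] for $m$ factors, together with its equality case.

**Lemma 2.3.** *Let $m\ge2$, and let $u_0,\dots,u_m$ satisfy $\|u_k\|^2\le\langle u_k,u_{k-1}\rangle$ for $1\le k\le m$ and $u_m\ne0$. Let $\theta$ be the angle between $u_0$ and $u_m$, and put $\delta=\theta/m$. Then $\|u_m\|\le\|u_0\|\cos^m\delta$. If equality holds and $\theta=0$, then $u_k=u_0$ for all $k$. If equality holds and $\theta>0$, then*
$$u_k=\cos^k\delta\,\big(\cos(k\delta)\,u_0+\sin(k\delta)\,w\big),\qquad0\le k\le m,$$
*for some $w\perp u_0$ with $\|w\|=\|u_0\|$. When $0<\theta<\pi$, the vector $w$ is determined by $u_0$ and $u_m$.*

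*Proof.* All $u_k$ are nonzero. The angle $\theta_k$ between $u_{k-1}$ and $u_k$ lies in $[0,\pi/2)$, and $\|u_k\|\le\|u_{k-1}\|\cos\theta_k$. Since $\theta\le\sum\theta_k$ and $\log\cos$ is strictly concave and decreasing on $[0,\pi/2)$,
$$\frac{\|u_m\|}{\|u_0\|}\le\prod_k\cos\theta_k\le\cos^m\Big(\frac1m\sum_k\theta_k\Big)\le\cos^m\delta.$$
Equality forces $\theta_k=\delta$ and $\|u_k\|=\|u_{k-1}\|\cos\delta$ for all $k$. Then $\sum\theta_k=\theta$, so the directions of the $u_k$ are equally spaced along a minimizing great circle arc. □

The last lemma is a form of the factorization of operator polynomials that are nonnegative on a half-line (compare [11]). We give a direct proof. Its choice of basis is the one used by Fuchs and Caves [6] for quantum fidelity.

**Lemma 2.4.** *Let $S$ be a bounded linear operator on $H$, and let $\varphi$ be a quadratic form with $\varphi(x)\le\|x\|\|Sx\|$ for all $x$. Then there is a linear operator $N$ with $\|N\|\le1$ such that*
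$$\varphi(x)\le\langle Nx,Sx\rangle,\quad\forall x\in H.$$

*Proof.* Suppose not. The linear operators of norm at most one form a convex set $\mathcal N$ that is compact in the weak operator topology. Hence there are $x_1,\dots,x_n$ such that the compact convex set
$$\{(\langle Nx_i,Sx_i\rangle-\varphi(x_i))_{i\le n}:N\in\mathcal N\}$$
misses the nonnegative orthant. We separate these two sets and absorb the resulting nonnegative weights into the $x_i$. This gives
$$\sum_i\langle Nx_i,Sx_i\rangle<\sum_i\varphi(x_i),\quad\forall N\in\mathcal N.\tag{2.1}$$
Both sides depend on the family only through $\sum x_i\otimes x_i$. After diagonalizing this operator, we may assume that the $x_i$ are linearly independent.

Put $X=(\langle x_i,x_j\rangle)$, $Z=(\langle Sx_i,Sx_j\rangle)$ and
$$D=X^{-1/2}(X^{1/2}ZX^{1/2})^{1/2}X^{-1/2}.$$
Then $D$ is positive semidefinite and $DXD=Z$. Recombining the $x_i$ by an orthogonal matrix preserves $\sum x_i\otimes x_i$ and conjugates $X$, $Z$ and $D$ by that matrix. So we may assume $D=\operatorname{diag}(d_i)$, that is,
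$$\langle Sx_i,Sx_j\rangle=d_id_j\langle x_i,x_j\rangle.$$
Thus $x_i\mapsto Sx_i/d_i$ defines an isometry on the span of those $x_i$ with $d_i>0$. Extend it by zero on the orthogonal complement to obtain $N\in\mathcal N$. Since $Sx_i=0$ when $d_i=0$, we have
$$\langle Nx_i,Sx_i\rangle=\|x_i\|\|Sx_i\|\ge\varphi(x_i)$$
for every $i$. This contradicts (2.1). □

## 3. Factorization theorems

We use the following notation in this section:

- $\mathcal P_m(H)$ is the set of products of $m$ resolvents on $H$;
- $S:H\to H$ is the *restriction* of $R:K\to K$ if $K$ is a Hilbert space containing $H$ as a closed subspace and $Rx=Sx$ for all $x\in H$;
- $\widetilde{\mathcal P}_m(H)$ is the set of restrictions of members of $\mathcal P_m(K)$, with $K$ arbitrary, so that $\mathcal P_m(H)\subset\widetilde{\mathcal P}_m(H)$;
- elements of the real Hilbert space $H\oplus H$ are written $x+iy$, complex numbers act on them in the usual way, and $H$ is identified with $H\oplus\{0\}$;
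- $\kappa_m=\cos^m(\pi/m)$, so that $\kappa_2=0$, $\kappa_3=1/8$ and $\kappa_m\to1$.

We first collect the necessary conditions and explain why the larger class $\widetilde{\mathcal P}_m(H)$ is needed.

**Proposition 3.1.**

1. *For $m\ge2$, every $S\in\widetilde{\mathcal P}_m(H)$ satisfies $(C_m)$ and is $\frac m{m+1}$-averaged.*
2. *For every $\alpha\in(1/2,1)$, some linear $\alpha$-averaged operator belongs to no $\mathcal P_m(H)$.*

*Proof.* (1) Let $S$ be the restriction of $F_m\cdots F_1$. Apply Lemma 2.3 to $u_0=x-y$ and $u_k=F_k\cdots F_1x-F_k\cdots F_1y$. Averagedness follows from [5] and passes to restrictions.

(2) Suppose that $S=F_m\cdots F_1$ on $H$ and $\|\Delta S\|\ge c\|\Delta x\|$ with $c>0$. Then
$$\langle\Delta F_1,\Delta x\rangle\ge\|\Delta F_1\|^2\ge c^2\|\Delta x\|^2,$$
so $F_1$ is strongly monotone and bijective. The mapping $SF_1^{-1}$ satisfies the same lower bound as $S$. By induction, every $F_k$ is strongly monotone and bijective. Hence $S$ is onto. In finite dimensions $S$ also preserves orientation, because each $F_k$ is joined to $I$ by a segment of strongly monotone mappings.

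Let $U$ be a reflection in a hyperplane if $\dim H<\infty$, and a nonsurjective linear isometry otherwise. Then $(2\alpha-1)U$ is $\alpha$-averaged and is not a product of resolvents on $H$. □

For two resolvents and a linear mapping, we obtain a complete answer, with no enlargement of the space.

**Theorem 3.2.** *For a bounded linear operator $S$ on $H$, the following are equivalent:*

(a) *$S\in\widetilde{\mathcal P}_2(H)$;*

(b) *$2\|Sx\|^2\le\|x\|\|Sx\|+\langle x,Sx\rangle$ for all $x\in H$;*

(c) *for every $s>0$, the operator $S+sI$ is invertible and $\|S(S+sI)^{-1}\|\le1/(2\sqrt s)$;*

(d) *$S=F_2F_1$, where $F_1$ and $F_2$ are linear resolvents on $H$.*

*If $\dim H<\infty$, then $F_1$ in* (d) *can be taken to be $(I+A)^{-1}$ with $A:H\to H$ linear and monotone.*

*Proof.* Clearly (d) implies (a). Since $2\cos^2(\theta/2)=1+\cos\theta$, condition (b) is $(C_2)$. So (a) implies (b).

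**Step 1.** We show that (b) and (c) are equivalent. We have
$$\|Sx+sx\|^2-4s\|Sx\|^2=s\big(s^{-1}\|Sx\|^2+s\|x\|^2+2\langle x,Sx\rangle-4\|Sx\|^2\big).$$
The infimum of $s^{-1}\|Sx\|^2+s\|x\|^2$ over $s>0$ is $2\|x\|\|Sx\|$. Thus (b) is equivalent to
$$\|(S+sI)x\|\ge2\sqrt s\,\|Sx\|,\quad\forall x\in H,\ s>0.\tag{3.1}$$
In particular, (c) implies (b).

Conversely, (3.1) gives $s\|x\|\le(1+\frac1{2\sqrt s})\|(S+sI)x\|$. So $S+sI$ is bounded below, locally uniformly in $s>0$. It is invertible for large $s$, and hence for all $s>0$ by connectedness. Now (c) follows from (3.1).

**Step 2.** We show that (b) implies (d). Apply Lemma 2.4 to $\varphi(x)=2\|Sx\|^2-\langle x,Sx\rangle$. Composing $N$ with the projection onto $\overline{S(H)}$ does not change $\langle Nx,Sx\rangle$, so we may assume $N(H)\subset\overline{S(H)}$. The resolvent $F_1=(I+N)/2$ satisfies
$$\|Sx\|^2\le\langle F_1x,Sx\rangle,\quad\text{that is,}\quad\|2Sx-F_1x\|\le\|F_1x\|.\tag{3.2}$$
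Hence $F_1x\mapsto2Sx-F_1x$ is a well-defined linear mapping of norm at most one on $F_1(H)$. Extend it by continuity to the closure and by zero on the orthogonal complement, and call the result $N'$. Then $F_2=(I+N')/2$ is a linear resolvent and $F_2F_1=S$.

**Step 3.** We show that $F_1$ is invertible if $\dim H<\infty$. Suppose that $F_1x=0$ with $x\ne0$. Then $x=-Nx=Sy$ for some $y$, and $Sx=0$ by (3.2). Applying (b) to $y-tx$ gives
$$2\|x\|^2\le\|y-tx\|\|x\|+\langle y-tx,x\rangle.$$
The right side tends to $0$ as $t\to+\infty$, a contradiction. So we may take $A=F_1^{-1}-I$. □

Next we turn to three or more factors and to nonlinear mappings. The construction turns the displacement $x-Sx$ through a half turn in the doubled space. The idea of such a rotation comes from the leapfrog lemma for contractions of finite configurations (Alexander [1], Bezdek and Connelly [4]). Here it must be carried out in finitely many firmly nonexpansive steps, with the least possible loss.

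**Theorem 3.3.** *Let $m\ge3$.*

1. *Let $S:H\to H$ be $\alpha$-averaged with $\alpha\le(1+\kappa_m)/2$. Then there are Lipschitzian monotone mappings $M_1,\dots,M_{m-1}$ on $H\oplus H$, each with zero set $Fix(S)$, such that*
$$Sx=P_H(I+M_{m-1})^{-1}\cdots(I+M_1)^{-1}x,\quad\forall x\in H.\tag{3.3}$$
2. *If $(1+\kappa_m)/2<\alpha<1$, then the $\alpha$-averaged mapping $(1-2\alpha)I$ does not belong to $\widetilde{\mathcal P}_m(H)$.*

*Proof.* Part (2) follows from $(C_m)$ with $\theta=\pi$.

For (1), Lemma 2.1 shows that $Q=(I-S)/(1+\kappa_m)$ is firmly nonexpansive. Put $\delta=\pi/m$ and
$$v_k=(e^{i\delta}\cos\delta)^k=a_k+ib_k,\qquad0\le k\le m.$$
Then $v_0=1$, $v_m=-\kappa_m$, $b_k>0$ for $1\le k\le m-1$, and
$$v_{k-1}=(1-i\tan\delta)v_k.\tag{3.4}$$
For $1\le k\le m-1$, define
$$M_k(x+iy)=\tan\delta\,\Big[b_kq+i\Big(\frac y{b_k}-(1+a_k)q\Big)\Big],\qquad q=Q\xi,\quad\xi=x+\frac{1-a_k}{b_k}\,y.$$

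**Step 1.** We show that $M_k$ has the stated properties. It is clearly Lipschitzian. It vanishes exactly when $q=0$ and $y=0$, that is, on $Fix(S)$.

Write $z=x+iy$. Since $b_k\Delta x=b_k\Delta\xi-(1-a_k)\Delta y$ and $\langle\Delta q,\Delta\xi\rangle\ge\|\Delta q\|^2$, we get
$$\begin{aligned}\frac{\langle\Delta M_k,\Delta z\rangle}{\tan\delta}&=b_k\langle\Delta q,\Delta\xi\rangle-2\langle\Delta q,\Delta y\rangle+\frac{\|\Delta y\|^2}{b_k}\\&\ge\frac{\|b_k\Delta q-\Delta y\|^2}{b_k}\ge0.\end{aligned}$$
Thus $M_k$ is monotone.

**Step 2.** We prove (3.3). Fix $x\in H$, and put
$$z_k=x-Qx+v_kQx,$$
so that $z_0=x$. Let $1\le k\le m-1$. At the point $z_k$, the vector $\xi$ in the definition of $M_k$ equals $x$. Therefore
$$M_kz_k=\tan\delta\,(b_k-ia_k)Qx=-i\tan\delta\;v_kQx.$$
By (3.4), $z_k+M_kz_k=z_{k-1}$, that is, $z_k=(I+M_k)^{-1}z_{k-1}$.

Since $v_m$ is real, (3.4) also gives $a_{m-1}=-\kappa_m$. Hence
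$$P_Hz_{m-1}=x-(1+\kappa_m)Qx=Sx.\qquad□$$

**Corollary 3.4.** *A mapping $S:H\to H$ is averaged if and only if it is the restriction of a finite product of resolvents. For $\alpha\in(1/2,1)$, the least $m$ such that $\widetilde{\mathcal P}_m(H)$ contains all $\alpha$-averaged mappings is the least $m\ge3$ with $\cos^m(\pi/m)\ge2\alpha-1$. This number is asymptotic to $\pi^2/(4(1-\alpha))$ as $\alpha\to1$.*

*Proof.* Use Proposition 3.1, Theorem 3.3 and $1-\kappa_m\sim\pi^2/(2m)$. At most two factors never suffice, since $(1-2\alpha)I$ violates $(C_2)$. □

For gradients, Theorem 3.3 gives a characterization of individual mappings.

**Corollary 3.5.** *Let $m\ge3$ and let $S:H\to H$ be the gradient of a Fréchet differentiable function. Then*
$$S\in\widetilde{\mathcal P}_m(H)\iff S\text{ satisfies }(C_m)\iff S\text{ is }\tfrac{1+\kappa_m}2\text{-averaged}.$$
*In particular, let $f$ be convex, let $L$ be the least Lipschitz constant of $\nabla f$, and let $h>0$. Then $I-h\nabla f\in\widetilde{\mathcal P}_3(H)$ if and only if $hL\le9/8$.*

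*Proof.* It remains to show that $(C_m)$ implies the stated averagedness. Under $(C_m)$, the mapping $S$ is nonexpansive. Let $c\ge0$ be the least number such that $S+cI$ is monotone. By Lemma 2.1(4), $F=(S+cI)/(1+c)$ is firmly nonexpansive, and $I-S=(1+c)(I-F)$. So it suffices to prove $c\le\kappa_m$.

If $c>0$, minimality gives pairs of points along which $\langle\Delta F,\Delta x\rangle/\|\Delta x\|^2\to0$. Hence $\|\Delta F\|/\|\Delta x\|\to0$. Along these pairs, $\|\Delta S\|/\|\Delta x\|\to c$ and $\theta\to\pi$, so $(C_m)$ gives $c\le\kappa_m$.

The last assertion follows from Lemma 2.1(2) and (4). □

We now return to (1.1), in which $A$ and $T$ are continuous and only $B$ may be set-valued. By *admissible data* on a Hilbert space $K$ we mean $C,A,B,T$ as in Section 1, with $K$ in place of $H$. We consider the product $T_rJ^B_\lambda A_\nu$ and its cyclic shift $J^B_\lambda A_\nu T_r$, which advances the argument of $T_r$ from one step to the next.

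**Theorem 3.6.** *Fix $r,\lambda,\nu>0$.*

1. *Every $\frac9{16}$-averaged mapping $S:H\to H$ is the restriction of $J^B_\lambda A_\nu T_r$ for some admissible data.*
2. *Every $\frac18$-Lipschitzian mapping $S:H\to H$ is the restriction of $T_rJ^B_\lambda A_\nu$ for some admissible data.*
3. *For every $\alpha\in(1/2,1)$, some $\alpha$-averaged mapping on $H$ is not the restriction of $T_rJ^B_\lambda A_\nu$ for any admissible data.*

*In* (1) *and* (2)*, the constants are best possible, and the data can be chosen so that $C=K=H\oplus H$, the mappings $A$ and $T$ are Lipschitzian, and $\Omega=Fix(S)$.*

*Proof.* The constants cannot be increased, because $-cI$ violates $(C_3)$ for $c>1/8$.

(1) Apply Theorem 3.3 with $m=3$, and take $T=I-M_1/r$, $A=M_2/\nu$ and $B=N_H$.

(2) After a translation, we may assume that the unique fixed point of $S$ is $0$. Put $\omega=e^{i\pi/3}$ and $R=(8S-I)/2$, which is nonexpansive on $H$. Define the resolvent
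$$Fz=\tfrac12\big(z+\omega R(\operatorname{Re}z)\big),\qquad z\in H\oplus H.$$

Write $\Delta z=\omega(s+it)$ with $s,t\in H$. Then $2\Delta F=\omega(s+\Delta R+it)$, where
$$\|\Delta R\|\le\|\operatorname{Re}\Delta z\|\le\tfrac12\|s\|+\|t\|.$$
It follows that $\|t\|\le2\|\Delta F\|$ and $\|s\|\le8\|\Delta F\|$. So $F$ is strongly monotone and has a Lipschitzian inverse.

Take
$$A=(F^{-1}-I)/\nu,\qquad B=N_{\omega H},\qquad Tz=z-i\sqrt3\,z/r.$$
Then $A_\nu=F$, $J^B_\lambda z=\omega\operatorname{Re}(\bar\omega z)$, $T_rz=z/(2\omega)$ and $\Omega=\{0\}$. For $x\in H$, we obtain
$$J^B_\lambda A_\nu x=\tfrac12\omega\big(\tfrac12x+Rx\big)=2\omega Sx.$$
Hence $T_rJ^B_\lambda A_\nu x=Sx$.

(3) Let $e\in H$ be a unit vector, let $c=2\alpha-1$, and put $S=I-2\alpha P_{\mathbb R_+e}$. This mapping is $\alpha$-averaged, and
$$S0=0,\qquad Se=S(-ce)=-ce.$$
Suppose that $S$ is the restriction of $T_rY$, where $Y=J^B_\lambda A_\nu$. The values of $Y$ lie in $C$, on which $T_r$ is injective. So $Ye=Y(-ce)$.

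The equality case $\theta=0$ of Lemma 2.3, applied to the points $-ce$ and $0$, gives $Y(-ce)-Y0=-ce$. Thus $Ye-Y0=-ce$. This violates $(C_2)$ for $Y$. □

Finally, we show that both linearity and the number two are essential in Theorem 3.2.

**Theorem 3.7.**

1. *There is a piecewise affine mapping $S:\mathbb R^2\to\mathbb R^2$ that satisfies $(C_2)$ but does not belong to $\widetilde{\mathcal P}_2(\mathbb R^2)$.*
2. *The matrix $S=\frac18\begin{pmatrix}-2&-2\\2&3\end{pmatrix}$ satisfies $(C_3)$ but does not belong to $\widetilde{\mathcal P}_3(\mathbb R^2)$.*

*Proof.* Let $e_1,e_2$ be the standard basis. For (1), put
$$v_1=(1,0),\qquad v_2=(0,\tfrac12),\qquad v_3=(\tfrac14,\tfrac8{15}).$$
Let $h:\mathbb R\to\mathbb R^2$ be continuous, with derivative $v_1$, $v_2$, $v_3$ on $(-\infty,1)$, $(1,2)$, $(2,\infty)$, respectively. Define
$$S(s,t)=h(s)+\tfrac t2e_2.$$
Steps 1 and 2 prove (1), and Steps 3 and 4 prove (2).

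**Step 1.** We show that $S$ satisfies $(C_2)$. The three linear pieces $S_j(s,t)=sv_j+\frac t2e_2$ are
$$S_1=\begin{pmatrix}1&0\\0&\frac12\end{pmatrix},\quad S_2=\begin{pmatrix}0&0\\0&1\end{pmatrix}\begin{pmatrix}\frac12&\frac12\\\frac12&\frac12\end{pmatrix},\quad S_3=\begin{pmatrix}\frac12&0\\\frac25&\frac34\end{pmatrix}\begin{pmatrix}\frac12&0\\\frac49&\frac23\end{pmatrix}.$$
Each displayed factor $F$ satisfies $\|2F-I\|\le1$. So each $S_j$ satisfies $(C_2)$.

Identify $\mathbb R^2$ with $\mathbb C$. Then $(C_2)$ says that the quotients $\Delta S/\Delta z$ lie in
$$\Gamma=\{\rho e^{i\theta}:0\le\rho\le\cos^2(\theta/2)\}.$$
For $z=s+it\ne0$, we have $S_jz/z=\frac12+(v_j-\frac12)s/z$. This quotient runs over the circle with diameter $[\frac12,v_j]$. Since $\Gamma$ is star-shaped about $0$, it contains the closed disc $D_j$ bounded by this circle.

Any quotient $\zeta=\Delta S/\Delta z$ lies on the circle with diameter $[\frac12,v]$ for some convex combination $v$ of the $v_j$. Thus $\langle\zeta-\frac12,\zeta-v\rangle=0$. It follows that $\langle\zeta-\frac12,\zeta-v_j\rangle\le0$ for some $j$, and so $\zeta\in D_j\subset\Gamma$.

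**Step 2.** We show that $S\notin\widetilde{\mathcal P}_2(\mathbb R^2)$. Suppose that $S$ is the restriction of $F_2F_1$. On $\mathbb R^2$, the mapping $Y=P_{\mathbb R^2}F_1$ satisfies
$$\|\Delta Y\|^2\le\langle\Delta Y,\Delta z\rangle,\qquad\|\Delta S\|^2\le\langle\Delta Y,\Delta S\rangle.\tag{3.5}$$
These conditions are convex in $Y$, and the increments of $S$ are invariant under vertical translations. Hence the nonexpansive mappings
$$Y_n(z)=\frac1n\int_0^n\big(Y(z+\tau e_2)-Y(\tau e_2)\big)\,d\tau$$
also satisfy (3.5). Moreover, $Y_n(0)=0$ and
$$\|Y_n(z+te_2)-Y_n(z)-Y_n(te_2)\|\le2|t|\|z\|/n.$$
By the Arzelà–Ascoli theorem, a subsequence converges to a mapping $\bar Y$ that satisfies (3.5). By the last estimate and continuity, $\bar Y(z+te_2)=\bar Y(z)+t\eta$ for some $\eta=(\eta_1,\eta_2)$.

For $j=1,2,3$, put $y_j=\bar Y(je_1)-\bar Y((j-1)e_1)$. Applying (3.5) to the points $je_1+te_2$ and $(j-1)e_1$, we obtain, for all real $t$,
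$$\langle y_j+t\eta,\ e_1-y_j+t(e_2-\eta)\rangle\ge0,\tag{3.6}$$
$$\langle y_j-v_j+t(\eta-\tfrac12e_2),\ v_j+\tfrac t2e_2\rangle\ge0.\tag{3.7}$$
At $t=0$, these inequalities give $\|y_j-\frac12e_1\|\le\frac12$ and $\langle y_j,v_j\rangle\ge\|v_j\|^2$. Therefore $y_1=(1,0)$ and $y_2=(\frac12,\frac12)$.

For $j=1,2$, the constant term of (3.6) is thus zero, so its linear term vanishes too. This gives $\eta_1=0$ and $\eta_2=\frac12$, respectively. Now (3.7) with $j=3$ is affine in $t$, and it forces $\langle y_3,e_2\rangle=\frac8{15}>\frac12$. This contradicts $\|y_3-\frac12e_1\|\le\frac12$.

**Step 3.** We show that the matrix in (2) satisfies $(C_3)$. For $x=(s,t)$, put
$$p=64\|Sx\|^2=8s^2+20st+13t^2,\qquad q=p-16\langle x,Sx\rangle=12s^2+20st+7t^2.$$
Expansion gives
$$27p^2(s^2+t^2)-q^3=5t^2(s+2t)^2(144s^2+344st+211t^2).$$
The right side is nonnegative, since $344^2<4\cdot144\cdot211$.

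Let $\|x\|=1$ and $\|Sx\|=c^3$ with $c>0$. Then $q\le3p^{2/3}=48c^4$, that is, $4c^3-3c\le\cos\theta$. The polynomial $4u^3-3u$ is increasing on $[\frac12,\infty)$ and takes the value $\cos\theta$ at $u=\cos(\theta/3)\ge\frac12$. Hence $c\le\cos(\theta/3)$, which is $(C_3)$.

**Step 4.** We show that this matrix does not belong to $\widetilde{\mathcal P}_3(\mathbb R^2)$. Suppose that it is the restriction of $F_3F_2F_1$ on $K$. Put $u_0(x)=x$ and $u_k(x)=F_k\cdots F_1x-F_k\cdots F_10$.

Equality holds in $(C_3)$ at each $te_1\neq0$, with $\theta=3\pi/4$. Lemma 2.3 gives $u_k(te_1)=ta_k$ for all real $t$, where
$$a_0=(1,0),\quad a_1=(\tfrac12,\tfrac12),\quad a_2=(0,\tfrac12),\quad a_3=(-\tfrac14,\tfrac14).$$
Equality also holds at $b=(2,-1)$, because $Sb=-b/8$. So the vectors $b_k=u_k(b)$ are
$$b_0=b,\quad b_1=\tfrac14(b+w),\quad b_2=\tfrac18(-b+w),\quad b_3=-\tfrac18b,$$
for some $w\in K$ with $w\perp b$ and $\|w\|=\sqrt3\|b\|$. Write $P_{\mathbb R^2}w=\sigma(1,2)$.

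Firm nonexpansiveness of $F_k$ gives
$$\langle b_k-ta_k,\ (b_{k-1}-b_k)-t(a_{k-1}-a_k)\rangle\ge0,\quad\forall t\in\mathbb R.$$
The constant and quadratic terms are zero. Hence the linear term is zero as well:
$$\langle a_k,b_{k-1}\rangle+\langle a_{k-1}-2a_k,b_k\rangle=0.$$
For $k=1$ this reads $(3-2\sigma)/4=0$, and for $k=3$ it reads $(\sigma-1)/32=0$. These equations are incompatible. □

**Remark 3.8.** 1) By [5], every product of three resolvents is $\frac34$-averaged. Theorem 3.3 supplies the sharp inclusion in the other direction, for restrictions:
$$\{\tfrac9{16}\text{-averaged mappings}\}\subset\widetilde{\mathcal P}_3(H)\subset\{\tfrac34\text{-averaged mappings}\}.$$

2) Theorem 3.2 shows that the cardioid of [12], which bounds products of two resolvents, also recognizes them among bounded linear operators. Nonlinear factors and larger spaces produce no further linear products. Condition (c) expresses the criterion as a resolvent estimate of Hille–Yosida type.

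3) In the implicit algorithm of [8], take $G=I$, $\mu=\gamma=1$, $V\equiv u\in H$, constant resolvent parameters, and the data of Theorem 3.6(1). The net $\{y_t\}$ of [8, Proposition 3.1] then stays in $H$ and satisfies $y_t=tu+(1-t)Sy_t$, where $S$ is the prescribed $\frac9{16}$-averaged mapping.

4) We have not characterized all nonlinear products of two resolvents, nor all products of three. Theorem 3.7 shows that such characterizations require more than $(C_2)$ and $(C_3)$, even in the plane.
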